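\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\par\noindent\hspace{1em}\textit{Proof:}\ }{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{A Lattice-Path Approach to the Exponent of Multiple
Errors-and-Erasures Decoding for Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated errors-and-erasures decoding of a Reed-Solomon code trades
complexity for reliability. For the $m$-ary symmetric channel and erasure
patterns chosen in advance, Nguyen, Pfister, and Narayanan expressed this
trade-off as a closed-form rate-distortion exponent. This paper gives a
short elementary proof of their formula, for any limiting code rate
strictly between zero and one. The reflection principle counts exactly the
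error patterns of a given weight that are corrected by a nested chain of
erasure patterns. Both achievability and the converse follow from that
count, with no source coding theorem and no optimization over test
channels. The proof also makes explicit the low-complexity range in which
the exponent is zero and the original formula does not apply.
\end{abstract}

\section{Introduction}

An errors-and-erasures decoder for a Reed-Solomon (RS) code can correct
errors beyond half the minimum distance if it is run several times with
different positions erased. The classical example is generalized minimum
distance (GMD) decoding \cite{Forney}, whose erasure patterns are nested.

Nguyen, Pfister, and Narayanan treated the choice of erasure patterns as
lossy source coding \cite{NPN09} and then studied its rate-distortion
exponent (RDE) \cite{NPN10}. Their main analytical result,
\cite[Theorem~1]{NPN10}, gives the best exponent attainable with $2^{R}$
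attempts on the $m$-ary symmetric channel, and \cite[Theorem~2]{NPN10}
inverts it. Both reappear as \cite[Theorems~5 and~6]{NPN11}. The derivation
in \cite{NPN10} starts from Blahut's two-parameter representation of the
RDE \cite{Blahut}, solves a constrained minimization in three cases, and
eliminates the parameters. The coding theorems of \cite{Blahut,Marton} then
turn the answer into a statement about decoding. One can shorten the
calculation by a reduction to Hamming distortion (see
Remark~\ref{rem:marton}), but that route still rests on a coding theorem
and its converse.

Here we prove the decoding statement directly. Erasing one more position
changes the distortion by $\pm1$, so the distortion along a nested chain of
erasure patterns is a lattice path. A single reflection counts the error
patterns that the chain corrects. Since every erasure pattern lies in a
chain, this count gives the converse. Since chains are short, a union of
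random chains gives achievability. The only outside fact that the proof
uses is the entropy estimate for a binomial coefficient.

The tools are classical. The reflection principle can be found in
\cite[Ch.~III]{Feller}. The same count of subsets underlies Frankl's random
walk method for intersecting families \cite{Frankl}, and the reflection
amounts to complementing a prefix, as in Knuth's balanced codes
\cite{Knuth}. Covering by random choice is standard in source coding
\cite{CK}, and randomly guessed erasures have also been analyzed for
Gabidulin codes \cite{Renner}. Our contribution is to notice that the count
for one chain settles both sides of this decoding problem. We know of no
earlier proof along these lines.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:paths}
contains the counting argument. The two theorems are deduced in
Section~\ref{sec:rde}. A finite-length example and concluding comments
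follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Multiple Errors-and-Erasures Decoding}\label{sec:model}

Consider an $(N,K)$ RS code over $\mathbb{F}_m$ and put $t=N-K$. On the
$m$-ary symmetric channel, each symbol is received correctly with
probability $p$, independently of the others. As in \cite{NPN10}, the hard
decision is the received symbol, which is the most likely one when $p>1/m$.
We assume $0<p<1$; the field size plays no further role.

We describe an error pattern by the set $E\subseteq\{1,\dots,N\}$ of
incorrect positions, and an erasure pattern by the set $S$ of erased
positions. Thus $|E|$ is binomial with parameters $N$ and $1-p$, and error
patterns of equal size are equally likely. We say that $S$ \emph{corrects}
$E$ if the usual decoding threshold
\begin{equation}\label{eq:threshold}
d(E,S)\triangleq|S|+2\,|E\setminus S|\le t
\end{equation}
is met. Note that $d(E,S)\ge|E|$, and that $d(E,S)$ cannot increase when
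elements are removed from $E$.

The algorithm called mBM-1 in \cite{NPN10} makes one decoding attempt for
each member of a set $\mathcal{B}$ of erasure patterns, chosen
independently of the channel. The set $\mathcal{B}$ corrects $E$ if one of
its members does. Let $p_e(\mathcal{B})$ be the probability that
$\mathcal{B}$ does not correct $E$, and let
\[
P_N(M)=\min_{|\mathcal{B}|\le M}p_e(\mathcal{B}).
\]
By averaging, a random choice of $\mathcal{B}$ cannot do better.

Suppose that $t/N\to\bar D$ and that $M_N\ge1$ are integers with
$\frac1N\log M_N\to\bar R$, where logarithms are binary. The maximum
achievable exponent is
\begin{equation}\label{eq:def}
\bar F(\bar R,\bar D)=\lim_{N\to\infty}-\frac1N\log P_N(M_N).
\end{equation}
This is the operational meaning given to the RDE in
\cite[Sec.~III]{NPN10}, whose unnormalized quantities are $R=N\bar R$,
$D=N\bar D$, and $F=N\bar F$. The existence of the limit will be part of
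Theorem~\ref{thm:main}. Only the limit of $t/N$ matters, so it makes no
difference whether the threshold is strict.

\section{Lattice-Path Approach}\label{sec:paths}

Given an ordering of the $N$ positions, let $S_k$ consist of the first $k$
of them. We call $\{S_0,S_1,\dots,S_N\}$ a \emph{chain}. GMD decoding takes
its erasure patterns from one such chain. Throughout this section, $w$ is
an integer with $t/2\le w\le t$.

\begin{lemma}\label{lem:chain}
Every chain corrects exactly $\binom{N}{t-w}$ error patterns of size $w$.
\end{lemma}

\begin{pf}
Follow $d(E,S_k)$ for $k=0,1,\dots,N$. It starts at $2|E|$, ends at $N$,
and moves by $-1$ when the newly erased position is in $E$ and by $+1$
otherwise. For each $j$, this identifies the $\binom Nj$ error patterns of
size $j$ with the paths of $N$ steps $\pm1$ from $2j$ to $N$.

Since $2w\ge t$, the chain corrects a pattern of size $w$ if and only if
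its path visits the level $t$. Reflect the part of the path before the
first visit about that level. This operation is its own inverse, so it is a
bijection between the paths from $2w$ to $N$ that visit $t$ and the paths
from $2(t-w)$ to $N$ that visit $t$. Every path from $2(t-w)$ to $N$ visits
$t$, because $2(t-w)\le t\le N$, and there are $\binom{N}{t-w}$ of them.
\end{pf}

A chain therefore corrects a fraction $1/\mu_w$ of the error patterns of
size $w$, where
\[
\mu_w\triangleq\binom Nw\Big/\binom{N}{t-w}.
\]
Up to a factor of order $N^2$, this ratio is the number of attempts needed
to correct $w$ errors.

\begin{lemma}\label{lem:cover}
(a) Any $M$ erasure patterns correct at most a fraction $M/\mu_w$ of the
error patterns of size $w$.

(b) Some set of at most $(N+1)\lceil N\mu_w\rceil$ erasure patterns
corrects every error pattern of size at most $w$.
\end{lemma}

\begin{pf}
Every erasure pattern belongs to a chain, so (a) follows from
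Lemma~\ref{lem:chain}.

For (b), take the chains of $\lceil N\mu_w\rceil$ independent, uniformly
random orderings. By symmetry, each corrects a fixed pattern of size $w$
with probability $1/\mu_w$. All of them miss it with probability at most
$(1-1/\mu_w)^{N\mu_w}\le e^{-N}$. There are at most $2^N$ such patterns and
$2^Ne^{-N}<1$, so some choice of chains misses none. Every smaller error
pattern is contained in one of size $w$ and is corrected as well.
\end{pf}

\section{Computing the RDE Function}\label{sec:rde}

It remains to take logarithms. Fix $0<\bar D<1$, let $H$ be the binary
entropy function, and define, as in \cite{NPN10},
\begin{align*}
h(u)&=H(u)-H(u+\bar D-1),\\
g(u)&=D_{KL}(u\|p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p},
\end{align*}
on $[1-\bar D,1]$ and $[0,1]$, respectively. Both functions are continuous.
Because $H'$ is strictly decreasing and $u+\bar D-1<u$, the function $h$ is
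strictly decreasing. Also, $h(1-\bar D)=H(1-\bar D)$ and
$h(1-\bar D/2)=0$, so $h^{-1}$ maps $[0,H(1-\bar D)]$ onto
$[1-\bar D,1-\bar D/2]$. The function $g$ decreases strictly to zero on
$[0,p]$ and increases afterwards. Hence its minimum over $[0,u]$ is
$g(\min\{p,u\})$.

We use the standard estimate \cite[Ch.~11]{CT}
\[
\frac{2^{NH(j/N)}}{N+1}\le\binom Nj\le2^{NH(j/N)},
\]
which gives
\begin{equation}\label{eq:prob}
\frac{2^{-Ng(1-j/N)}}{N+1}\le\Pr(|E|=j)\le2^{-Ng(1-j/N)}.
\end{equation}
It also shows that, if $t/N\to\bar D$ and $w/N\to1-u$ along a sequence of
lengths for which $t/2\le w\le t$, then $u\ge1-\bar D$ and
\begin{equation}\label{eq:mu}
\frac1N\log\mu_w\to h(u).
\end{equation}

\begin{thm}\label{thm:main}
Let $0<p<1$, $0<\bar D<1$, and $0\le\bar R\le H(1-\bar D)$. Then the limit
(\ref{eq:def}) exists and
\begin{equation}\label{eq:main}
\bar F(\bar R,\bar D)=D_{KL}\big(\min\{p,h^{-1}(\bar R)\}\,\big\|\,p\big).
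\end{equation}
That is, mBM-1 with $2^R$ attempts has maximum exponent
$F=N\,D_{KL}(h^{-1}(R/N)\|p)$ when $h^{-1}(R/N)\le p$, and $F=0$ otherwise.
\end{thm}

\begin{pf}
Put $u^\star=h^{-1}(\bar R)$. In each half of the proof we fix a number
$u$, set $w=\lceil N(1-u)\rceil$, and take $N$ large.

\emph{Converse.} Fix $0\le u<u^\star$. Then $w\ge t/2$, because
$u<1-\bar D/2$. For lengths with $w>t$, no error pattern of size $w$ can be
corrected. If there are infinitely many lengths with $w\le t$, then
$M_N/\mu_w\to0$ along them, by (\ref{eq:mu}) and $h(u)>\bar R$, and
Lemma~\ref{lem:cover}(a) applies. In either case, any $M_N$ erasure
patterns miss at least half of the error patterns of size $w$, so
\[
P_N(M_N)\ge\tfrac12\Pr(|E|=w).
\]
By (\ref{eq:prob}), the upper limit in (\ref{eq:def}) is at most $g(u)$.
The infimum of this bound over $0\le u<u^\star$ is $g(\min\{p,u^\star\})$.

\emph{Achievability.} If $\bar R>0$, fix $u^\star<u<1-\bar D/2$. Then
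$t/2\le w\le t$ and $h(u)<\bar R$. By (\ref{eq:mu}) and
Lemma~\ref{lem:cover}(b), at most $M_N$ erasure patterns suffice to correct
every $E$ with $|E|\le w$. If $\bar R=0$, fix $u^\star<u<1$. Then
$w\le t/2$, and the single pattern $S=\emptyset$ does the same. In both
cases, (\ref{eq:prob}) gives
\[
P_N(M_N)\le\Pr(|E|>w)\le N\,2^{-Ng(\min\{p,u\})}.
\]
Letting $u\downarrow u^\star$ shows that the lower limit in (\ref{eq:def})
is at least $g(\min\{p,u^\star\})$.
\end{pf}

\begin{remrk}
The formula in \cite[Theorem~1]{NPN10} is printed without the minimum with
$p$. The condition $h^{-1}(\bar R)\le p$ is implicit there, since the
parametrization from which the formula is derived (Case~3) produces only
values $u\le p$. The condition is automatic when $p\ge1-\bar D/2$. When it
fails, the printed formula is positive while the true exponent is zero.
Thus Theorem~\ref{thm:main} contains the original statement on the whole
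range where that statement holds.
\end{remrk}

If $p\le1-\bar D$, the exponent (\ref{eq:main}) vanishes identically.
Otherwise, let $g^{-1}:[0,g(1-\bar D)]\to[1-\bar D,p]$ be the inverse of
$g$ on $[1-\bar D,p]$, and write $[a]^+=\max\{a,0\}$. We then recover
\cite[Theorem~2]{NPN10}.

\begin{thm}\label{thm:inverse}
Let $0<\bar D<1$ and $1-\bar D<p<1$. For
$0<\bar F\le D_{KL}(1-\bar D\|p)$, the least rate at which mBM-1 achieves
an exponent of at least $\bar F$ is
\[
\bar R=\big[H(g^{-1}(\bar F))-H(g^{-1}(\bar F)+\bar D-1)\big]^+.
\]
At $\bar F=0$, the same expression is the infimum of the rates that have a
positive exponent.
\end{thm}

\begin{pf}
Let $\bar F>0$ and $u=g^{-1}(\bar F)$, so that $1-\bar D\le u<p$. By
Theorem~\ref{thm:main}, a rate $\bar R\in[0,H(1-\bar D)]$ achieves $\bar F$
if and only if $h^{-1}(\bar R)\le u$, that is, $\bar R\ge h(u)$. Since
$h(u)\le H(1-\bar D)$, the least such rate is $[h(u)]^+$. In the same way,
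the exponent is positive if and only if $\bar R>h(p)$. Since
$h(p)<H(1-\bar D)$, these rates have infimum $[h(p)]^+$.
\end{pf}

\begin{remrk}\label{rem:marton}
Although the proofs above do not need it, the single-letter form of the RDE
can be checked to have the same value. For $\bar R>0$, that form
is\footnote{This is Marton's expression \cite{Marton}. The max-min
expression displayed in \cite[Sec.~III]{NPN10} cannot be read literally,
because a test channel that ignores its input makes its constraint set
empty when $R>0$.}
\[
\min\{g(u):R_u(\bar D)\ge\bar R\},
\]
where $R_u$ is the rate-distortion function of a binary source with
$\Pr(x=1)=u$. Here $x=0$ marks an error, $\hat x=0$ marks an erasure, and
(\ref{eq:threshold}) corresponds to the letter distortion
\[
\delta(x,\hat x)=(1-x)+\mathbf{1}\{x\ne\hat x\}.
\]
So $R_u(\bar D)$ is the Hamming rate-distortion function at distortion
$\Delta=u+\bar D-1$. The latter is infinite for $\Delta<0$, equals
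$H(u)-H(\Delta)$ for $0\le\Delta\le\min\{u,1-u\}$, and is zero beyond that
\cite[Ch.~10]{CT}. Hence $R_u(\bar D)$ is infinite for $u<1-\bar D$ and
equals $[h(u)]^+$ otherwise, as in \cite[Theorem~4]{NPN09}. For
$0<\bar R\le H(1-\bar D)$, the constraint thus reads $u\le h^{-1}(\bar R)$,
and the minimum is (\ref{eq:main}).
\end{remrk}

\section{Finite-Length Example}\label{sec:example}

Lemma~\ref{lem:cover} holds at every block length and does not involve $p$.
For the $(255,239)$ code simulated in \cite{NPN10}, we have $t=16$ and
\[
\mu_8=1,\qquad\mu_9=\frac{7657}{9},\qquad\mu_{10}>7.4\times10^5 .
\]
Correcting every pattern of nine errors therefore takes at least $851$
attempts. However $2^{11}$ erasure patterns are chosen in advance, they
correct fewer than $0.28\%$ of the patterns of ten errors.

\section{Conclusion}\label{sec:conclusion}

The closed-form exponent of mBM-1 on the $m$-ary symmetric channel follows
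from one application of the reflection principle. The function $h$ is the
growth rate of $\binom Nw/\binom N{t-w}$, which is the number of attempts
needed to correct $w$ errors up to a polynomial factor. The divergence is
the exponent of the probability that more errors occur. Chains of erasure
patterns in random orders attain the optimum, so no test-channel
distribution has to be computed.

The argument relies on error patterns of equal size being equally likely.
It does not address positions of unequal reliability, for which
\cite{NPN10} gives a numerical method.

\end{document}
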